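\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{E}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\pto}{\overset{P}{\longrightarrow}}
\newcommand{\wh}{\widehat}
\newcommand{\Rem}{\mathit{Rem}}

\title{A short proof of the large-sample properties of the augmented estimator in sensitivity analysis for transporting prediction models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the augmented estimator that Steingrimsson, Robertson, and Dahabreh proposed for the risk of a prediction model in a target population, when outcomes are observed only in a source population and the two populations are linked by an exponential tilt. Their main theorem says that the estimator is consistent and has an asymptotic representation whose remainder is controlled by products of nuisance estimation errors. Here, we obtain both conclusions from one conditional expectation and one pointwise inequality. The proof does not pass to the limits of the nuisance estimators, needs no equicontinuity lemma, and uses only three of the five original conditions. The norms in the remainder bound are squared in the original statement but not in its proof; we prove the unsquared bound and show by example that the squared bound is false. We also give the limiting distribution of the estimator and the corresponding result for nested designs.
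\end{abstract}

\section{Introduction}

A prediction model is often evaluated in one population and then used in another. If only covariates are measured in the target population, the performance of the model there can be estimated by assuming that the conditional distribution of the outcome is the same as in the source population \cite{shimodaira,transporting,morrison}. Because the data cannot confirm this assumption, Steingrimsson, Robertson, and Dahabreh \cite{srd} proposed a sensitivity analysis in which the two conditional distributions differ by an exponential tilt. Their main result, Theorem 1 of \cite{srd}, establishes consistency and an asymptotic representation for an augmented estimator of the target population risk. Its proof first passes to the probability limit of the estimator and evaluates that limit twice, once for each set of nuisance models that may be correct. It then treats the representation separately, using asymptotic equicontinuity of the empirical process, the central limit theorem, and a third calculation of an expectation.

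Exponential tilt models have a long history in the analysis of missing data and unmeasured confounding \cite{srr,rrs}, and the bias of augmented estimators under these models is well understood. In the work closest to ours, Rotnitzky, Smucler, and Robins \cite[Example 3]{rsr}, building on \cite{hoif}, showed that for the mean of an outcome under a known tilt this bias is the expectation of a product of two nuisance errors (the mixed bias property). Scharfstein et al.\ \cite[Lemma 1]{scharfstein} gave a related formula. The shortest route to the theorem that we know from this literature inserts the product formula into the usual decomposition into a central limit term, an equicontinuity term, and a bias term \cite{kennedy,scharfstein}. That route merges the three calculations of \cite{srd} but keeps both probabilistic steps.

Here, we give a proof that needs neither step. The remainder in the theorem contains a term of order one, which cannot be removed, so the empirical process only has to be bounded in probability. We derive the product formula in one line and bound one of its factors pointwise; consistency and the representation both follow from that bound. The product formula is due to the authors cited above, and our contribution is to show how little else is required. We also correct an exponent in the statement of the theorem and identify the term of order one, which yields the limiting distribution.

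\section{Goals of the analysis, study design, and data structures}

We use the setting of \cite{srd}. Let $X$ denote the covariates, $Y$ the outcome, and $S$ the population indicator, with $S=1$ for the source population and $S=0$ for the target population. We observe $n$ independent copies of $(X,S,SY)$ from the distribution induced by the sampling design. Let $\pi=\Pr[S=0]>0$ and let $n_0$ be the number of observations with $S=0$.

The prediction model $h(X^*,\wh\beta)$ depends on a subvector $X^*$ of $X$. It was fitted on independent data, may be misspecified, and is treated as fixed. We abbreviate the loss $L(Y,h(X^*,\wh\beta))$ by $L$. In a non-nested design, where the two populations are sampled separately, the parameter of interest is the risk $\E[L|S=0]$. In a nested design, where the source sample is part of a cohort drawn from the target population, it is $\E[L]$. The risk of interest is assumed to be finite.

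For a function $V$ of one observation, $\Pn(V)$ is its sample mean, $\Gn(V)=\sqrt n(\Pn(V)-\E[V])$, and $\|V\|_2=\E[V^2]^{1/2}$. When $V$ involves estimated quantities, $\E$ integrates over a new observation with those quantities held fixed.

\section{Sensitivity analysis model and identification}

Fix an increasing function $q$ and a sensitivity parameter $\eta\in\mathbb R$, which we suppress in the notation. Define
\[
p(X)=\Pr[S=1|X],\qquad c(X)=\E[e^{\eta q(Y)}|X,S=1],\qquad
b(X)=\frac{\E[Le^{\eta q(Y)}|X,S=1]}{c(X)}.
\]
As in \cite{srd}, we assume that $p(X)>0$ almost surely and that these conditional expectations are finite. We usually omit the argument $X$. With $W=Se^{\eta q(Y)}$, the definitions say that
\begin{equation}\label{moments}
\E[S|X]=p,\qquad \E[W|X]=pc,\qquad \E[WL|X]=pcb.
\end{equation}

The exponential tilt model specifies the conditional outcome density in the target population as
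\[
f(y|x,S=0)=e^{\eta q(y)}f(y|x,S=1)/c(x).
\]
Integrating the loss against this density gives $\E[L|X,S=0]=b$. The risks for the non-nested and nested designs are therefore identified by
\begin{equation}\label{ident}
\phi=\E[b|S=0]=\pi^{-1}\E[(1-p)b]\qquad\text{and}\qquad \psi=\E[SL]+\pi\phi.
\end{equation}

\section{Estimation and inference}

\subsection{Estimation for non-nested designs}

Given estimators $\wh b$, $\wh c$, and $\wh p$ of the nuisance functions, put
\[
\wh r=\frac{1-\wh p}{\wh p\,\wh c},\qquad
\wh U=(1-S)\wh b+\wh r\,W(L-\wh b),\qquad
\wh H=\frac{n}{n_0}\wh U.
\]
The augmented estimator of \cite{srd} is $\wh\phi_{aug}=\Pn(\wh H)$. Let $U^*$ be obtained from $\wh U$ by replacing the nuisance estimators with their asymptotic limits $b^*$, $c^*$, and $p^*$, and let $H^*=U^*/\pi$. We measure the combined nuisance error by
\[
\rho_n=\|\wh b-b\|_2\,\|\wh p-p\|_2+\|\wh b-b\|_2\,\|\wh c-c\|_2 .
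\]

Appendix \ref{app:main} lists conditions B1--B5 of \cite{srd}. We need three of them: either $\wh b$ or the pair $(\wh p,\wh c)$ is consistent (B1), a Donsker condition (B2), and a boundedness condition (B5). In the same appendix we prove the following form of Theorem 1 of \cite{srd}.

\begin{theorem}\label{thm:main}
If conditions B1, B2, and B5 hold, then:
\begin{itemize}
\item $\wh\phi_{aug}\pto\phi$;
\item the estimator satisfies
\begin{equation}\label{rep}
\sqrt n(\wh\phi_{aug}-\phi)=\Gn(H^*)+\Rem+o_P(1),\qquad |\Rem|=O_P(1+\sqrt n\,\rho_n).
\end{equation}
\end{itemize}
\end{theorem}

The first conclusion is model robustness. The second gives $\wh\phi_{aug}-\phi=O_P(n^{-1/2}+\rho_n)$, which is rate robustness. For consistency and for this rate, our proof uses B2 only through $\Gn(\wh H)=O_P(1)$, so a misspecified nuisance estimator need not have a limit at all.

In the statement of Theorem 1 of \cite{srd}, each norm in $\rho_n$ is printed with a square. We take this to be a misprint: the norms are not squared at the end of its proof or in the companion theorem for nested designs, and the discussion of rates in \cite{srd} corresponds to \eqref{rep}. The correction is necessary. In Appendix \ref{app:example} we give an example that satisfies B1--B5 and violates the squared bound. The same example shows that the $1$ in \eqref{rep} cannot be dropped, even if the nuisance functions are known.

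\subsection{Inference for non-nested designs}

Because its remainder need not vanish, representation \eqref{rep} does not determine a limiting distribution. The other two conditions, $L_2$ convergence of $\wh H$ to $H^*$ (B3) and a finite second moment for $H^*$ (B4), are relevant to this further question. In Appendix \ref{app:normal} we prove the following supplement to Theorem \ref{thm:main}.

\begin{theorem}\label{thm:normal}
If conditions B1--B5 hold, then \eqref{rep} holds with the particular choice $\Rem=\sqrt n(\E[\wh H]-\phi)$. If in addition $\sqrt n\,\rho_n\pto0$, then
\[
\sqrt n(\wh\phi_{aug}-\phi)=\Gn(\Phi)+o_P(1),\qquad \Phi=H^*-(1-S)\phi/\pi,
\]
and $\sqrt n(\wh\phi_{aug}-\phi)$ converges in distribution to $N(0,\operatorname{Var}[\Phi])$.
\end{theorem}

The second term of $\Phi$ accounts for estimating $\pi$ by $n_0/n$. When $(b^*,c^*,p^*)=(b,c,p)$, the function $\Phi$ is the non-parametric influence function derived in \cite{srd}.

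\subsection{Estimation for nested designs}

For nested designs, the augmented estimator is $\wh\psi_{aug}=\Pn(\wh G)$, where $\wh G=SL+\wh U$. Let $G^*=SL+U^*$. In Appendix \ref{app:nested} we show that the same calculation gives Theorem 4 of \cite{srd}.

\begin{theorem}\label{thm:nested}
If B1 and B5 hold, and B2 holds with $(\wh G,G^*)$ in place of $(\wh H,H^*)$, then $\wh\psi_{aug}\pto\psi$ and
\[
\sqrt n(\wh\psi_{aug}-\psi)=\Gn(G^*)+O_P(1+\sqrt n\,\rho_n).
\]
\end{theorem}

\section{Discussion}

We revisited the large-sample theory of the augmented estimator of target population risk under an exponential tilt model. Up to terms of order $n^{-1/2}$ and a normalizing factor, the error of the estimator is the expectation of a single product. Bounded convergence applied to that product gives model robustness, and the Cauchy--Schwarz inequality gives rate robustness. Equicontinuity enters only when a limiting distribution is wanted.

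The mixed bias formula of \cite{rsr} is expressed through the error in estimating the true weight $(1-p)/(pc)$. Under B1--B5 that weight need not be square integrable; for example, take $\eta=0$ and $p(X)=X$ with $X$ uniform on $(0,1)$. Our proof never forms the true weight, and so it does not require $p$ or $c$ to be bounded away from zero. As in \cite{srd}, all results concern a fixed $\eta$. Confidence bands over a range of sensitivity parameters would require uniform versions of the conditions.

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Asymptotic properties for non-nested designs}

\subsection{Conditions and proof of Theorem \ref{thm:main}}\label{app:main}

In our notation, the conditions in Appendix C.1 of \cite{srd} are as follows.
\begin{enumerate}
\item[B1] At least one of $\wh b(X)\pto b(X)$ and $(\wh p(X),\wh c(X))\pto(p(X),c(X))$ holds.
\item[B2] There is a Donsker class $\mathcal F$ that contains $H^*$ and, with probability tending to one, $\wh H$.
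\item[B3] $\|\wh H-H^*\|_2\pto0$.
\item[B4] $\|H^*\|_2<\infty$.
\item[B5] There is a constant $K\ge1$ such that $\wh p,\wh c\ge1/K$ and $|bc|,\,c,\,|\wh b|\le K$.
\end{enumerate}
In B1, probability refers jointly to the data and an independent draw of $X$. This form of convergence is implied by convergence in probability in $L_2$ norm, and also by convergence in probability at almost every $x$, so either reading of B1 is covered. In B2, a class of integrable functions is Donsker if $\Gn$ converges weakly, in the space of bounded functions on $\mathcal F$ with the supremum norm, to a tight Gaussian process. The norm is continuous, so $\sup_{V\in\mathcal F}|\Gn(V)|$ is bounded in (outer) probability. Hence
\begin{equation}\label{tight}
\Gn(\wh H)=O_P(1)\qquad\text{and}\qquad\Gn(H^*)=O_P(1),
\end{equation}
which is all that the following proof takes from the Donsker property.

\begin{proof}
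We work on the event that $n_0>0$ and $\wh H\in\mathcal F$, whose probability tends to one. By \eqref{moments},
\begin{equation}\label{cond}
\E[\wh U|X]=(1-p)\wh b+\wh r\,pc\,(b-\wh b)=(1-p)b+(\wh b-b)\Delta,
\end{equation}
where
\begin{equation}\label{delta}
\Delta=1-p-\wh r\,pc=\frac{\wh p-p}{\wh p}+p\,\wh r\,(\wh c-c).
\end{equation}
The two forms of $\Delta$ agree because $\wh r\,\wh c=1/\wh p-1$. Condition B5 gives $|\wh r|\le K^2$, so bounding each form in turn yields
\begin{equation}\label{pointwise}
|\Delta|\le\min\big\{1+K^3,\;K^2(|\wh p-p|+|\wh c-c|)\big\}.
\end{equation}
Let $D_n=\E[(\wh b-b)\Delta]$. By \eqref{cond} and \eqref{ident}, $\E[\wh U]=\pi\phi+D_n$. Since $\Gn(S)=\sqrt n(\pi-n_0/n)$, we have the exact identity
\begin{equation}\label{exact}
\sqrt n(\wh\phi_{aug}-\phi)-\Gn(\wh H)=\sqrt n(\E[\wh H]-\phi)=\frac{n}{n_0}\big\{\phi\,\Gn(S)+\sqrt n\,D_n\big\}.
\end{equation}
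Chebyshev's inequality gives $\Gn(S)=O_P(1)$, and hence $n/n_0\pto1/\pi$. Together with \eqref{tight}, this shows that
\begin{equation}\label{rate}
\sqrt n(\wh\phi_{aug}-\phi)=O_P(1+\sqrt n\,|D_n|).
\end{equation}

\medskip\noindent\textbf{Consistency:}
By B1 and B5, $|b|\le K^2$ almost surely: either $b$ inherits the bound $K$ from $\wh b$, or $c$ inherits the lower bound $1/K$ from $\wh c$ and then $|b|=|bc|/c\le K^2$. So, by \eqref{pointwise} and B1, both factors of $(\wh b-b)\Delta$ are uniformly bounded and at least one tends to zero in probability. By bounded convergence, the mean of $|(\wh b-b)\Delta|$ over the data and $X$ tends to zero. Markov's inequality gives $D_n\pto0$, and \eqref{rate} gives $\wh\phi_{aug}\pto\phi$.

\medskip\noindent\textbf{Asymptotic representation:}
By \eqref{pointwise} and the Cauchy--Schwarz inequality, $|D_n|\le K^2\rho_n$. Take $\Rem=\sqrt n(\wh\phi_{aug}-\phi)-\Gn(H^*)$. Then \eqref{rate} and \eqref{tight} give $|\Rem|=O_P(1+\sqrt n\,\rho_n)$, which is \eqref{rep} with the $o_P(1)$ term equal to zero.
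\end{proof}

\subsection{Proof of Theorem \ref{thm:normal}}\label{app:normal}

For this supplement we use Lemma 19.24 of \cite{vdv}: if random functions $\wh V_n$ take their values in a Donsker class of measurable functions and $\|\wh V_n-V\|_2\pto0$ for some $V$ with $\|V\|_2<\infty$, then $\Gn(\wh V_n-V)\pto0$.

\begin{proof}
Apply the lemma to $\wh H$, replaced by $H^*$ on the event that $\wh H\notin\mathcal F$. By B2--B4, $\Gn(\wh H)=\Gn(H^*)+o_P(1)$. The first claim now follows from \eqref{exact} and $|D_n|\le K^2\rho_n$. If $\sqrt n\,\rho_n\pto0$, the right-hand side of \eqref{exact} equals $\phi\,\Gn(S)/\pi+o_P(1)$. Because $\Gn(S)=-\Gn(1-S)$, we obtain $\sqrt n(\wh\phi_{aug}-\phi)=\Gn(\Phi)+o_P(1)$. The central limit theorem applies to $\Gn(\Phi)$ by B4.
\end{proof}

\subsection{Sharpness of the remainder bound}\label{app:example}

Let $X$ be constant and let $\Pr[S=1]=1/2$. Let $Y$ be binary with $\Pr[Y=1|S=1]=1/2$. Take $q(y)=y$, any $\eta$, the prediction $h=0$, and the Brier loss, so that $L=Y$. Then
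\[
p=\frac12,\qquad c=\frac{1+e^\eta}{2},\qquad b=\phi=\frac{e^\eta}{1+e^\eta}.
\]
For numbers $\epsilon_n\in[0,1/4]$ tending to zero, set $\wh b=b+\epsilon_n$, $\wh p=p+\epsilon_n$, and $\wh c=c$.

Conditions B1 and B5 are immediate. An observation takes only three values, and $\wh H\pto H^*$ at each of them, so B3 and B4 hold. By the multivariate central limit theorem, the functions on these three points that are bounded by $1+\max|H^*|$ form a Donsker class, so B2 holds.

By \eqref{delta}, $D_n=\epsilon_n^2/(1/2+\epsilon_n)\ge\epsilon_n^2$. Take $\epsilon_n=n^{-1/8}/4$. Since $n/n_0\ge1$, equations \eqref{tight} and \eqref{exact} show that any $\Rem$ satisfying the equality in \eqref{rep} obeys
\[
\Rem\ge n^{1/4}/16+O_P(1),
\]
and so diverges to $+\infty$ in probability. The bound with squared norms would be $O_P(1+\sqrt n\,\epsilon_n^4)=O_P(1)$, and is therefore false.

Next take $\epsilon_n=0$, so that $\rho_n=0$. By Theorem \ref{thm:normal}, $\Rem=2\phi\,\Gn(S)+o_P(1)$, which converges in distribution to $N(0,\phi^2)$ with $\phi>0$. Thus the term of order one in \eqref{rep} cannot be replaced by $o_P(1)$.

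\section{Asymptotic properties for nested designs}\label{app:nested}

\begin{proof}[Proof of Theorem \ref{thm:nested}]
By \eqref{cond} and \eqref{ident}, $\E[\wh G]=\E[SL]+\pi\phi+D_n=\psi+D_n$, so
\[
\sqrt n(\wh\psi_{aug}-\psi)=\Gn(\wh G)+\sqrt n\,D_n.
\]
As in \eqref{tight}, $\Gn(\wh G)$ and $\Gn(G^*)$ are $O_P(1)$. In Appendix \ref{app:main} we showed, from B1 and B5 alone, that $D_n\pto0$ and $|D_n|\le K^2\rho_n$. Both conclusions follow.
\end{proof}

\end{document}
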